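\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}}

\title{A Short Proof of Mixing Bounds for the Adjacent-Swap Chain on Coalescent Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ranked binary trees describe the genealogy of a sample under the coalescent. Simper and Palacios introduced an adjacent-swap Markov chain on these trees and proved that, with or without leaf labels, its mixing time lies between the orders $n^3$ and $n^4$. We give a short, self-contained proof of their theorem. Once the two children of each node are listed in increasing order, two copies of the chain can be coupled by applying the same move to both, and each bound reduces to a one-step calculation for a single label. The argument also improves the upper bound to $3n^3\log n$, which is of the order they conjectured.
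\end{abstract}

\section{Introduction}

In Kingman's coalescent \cite{kingman}, the ancestral lineages of $n$ individuals merge two at a time until one remains. Recording which lineages merge, and in what order, gives a \textbf{labeled ranked tree shape}: a rooted binary tree with $n$ distinguishable leaves, whose internal nodes are numbered $1,\dots,n-1$ in the order of the mergers. Forgetting the names of the leaves gives an \textbf{unlabeled ranked tree shape}. We write $\T_n^L$ and $\T_n$ for the two spaces and assume $n\ge3$ throughout.

Bayesian inference of genealogies explores such spaces with Markov chains, so it is useful to know how quickly simple local chains converge. Simper and Palacios \cite{SP} defined one such chain and bounded its mixing time from both sides. Our purpose is to prove their bounds more simply.

The remainder of this section recalls their representation and their chain, states the result, and describes earlier work. Section \ref{sec:prelim} records two elementary facts about total variation distance, and Section \ref{sec:chain} gives the properties of the chain that we need. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:discussion} discusses what remains open.

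\subsection{Matching representations}

We use the encoding of \cite{SP}, except that we name the leaves by the nonpositive integers $1-n,\dots,0$. The nodes other than the root then carry the $2(n-1)$ labels
\[
S=\{1-n,\dots,0,1,\dots,n-2\}.
\]
Let $\mathbf p_k$ be the unordered pair of children of internal node $k$. This identifies $\T_n^L$ with the set of sequences $x=(\mathbf p_1,\dots,\mathbf p_{n-1})$ of pairs that partition $S$ and satisfy
\begin{equation}\label{eq:constraint}
a\in\mathbf p_k\implies a<k.
\end{equation}
We write $I_x(a)$ for the index of the pair of $x$ that contains $a$, and call it the \textit{position} of $a$.

\begin{definition}
For $x\in\T_n^L$ and an integer $a$, the \textit{truncation} $x\vee a$ is the sequence of pairs obtained from $x$ by replacing every entry $b$ with $\max\{a,b\}$.
\end{definition}

Thus $x\vee a=y\vee a$ if and only if every label greater than $a$ has the same position in $x$ and $y$. In particular, $x\vee0$ is the unlabeled shape of $x$, and $\T_n=\{x\vee 0:x\in\T_n^L\}$.

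\subsection{Markov chain and main results}

\begin{definition}\label{def:chain}
A \textit{move} is a triple $m=(k,i,j)$ with $1\le k\le n-2$ and $i,j\in\{1,2\}$. It acts on any sequence of $n-1$ pairs of integers by the following map $F_m$.
\begin{enumerate}
\item List each pair in nondecreasing order. Select the $i$-th entry $u$ of $\mathbf p_k$ and the $j$-th entry $v$ of $\mathbf p_{k+1}$.
\item Exchange $u$ and $v$, unless $v=k$, in which case do nothing.
\end{enumerate}
At each step the \textit{adjacent-swap chain}, on $\T_n^L$ or on $\T_n$, applies one of the $4(n-2)$ moves, chosen uniformly and independently of the past.
\end{definition}

In a tree we have $u<k$ and $v\le k$, so the exchange violates \eqref{eq:constraint} exactly when $v=k$. Hence this is the chain of \cite{SP}. Sorting the pairs has no effect on its law, and serves only to say what ``the same move'' means in two different trees.

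The stationary distributions are the uniform distribution $\pi^L$ on $\T_n^L$ and its image $\pi$ on $\T_n$, known as the Tajima distribution. Let $t_n^L$ and $t_n$ be the respective mixing times. Each is the least $t\ge1$ such that, from every starting state, the law at time $t$ is at total variation distance less than $1/4$ from stationarity.

\begin{theorem}\label{thm:main}
For every $n\ge3$,
\[
\frac{n^3}{1000}\le t_n\le t_n^L\le 3n^3\log n.
\]
\end{theorem}

Since $\log n\le n$, this contains Theorem 1 of \cite{SP}, which states that both mixing times lie between constant multiples of $n^3$ and $n^4$.

\subsection{Related work}

\paragraph{Markov chains on ranked trees.} The only earlier proof of these bounds that we know is the one in \cite{SP}. Its lower bound passes through the relaxation time and computes the variance of the internal tree length from covariance formulas of Janson and Kersting \cite{JK}. Its upper bound couples two lazy chains by a rule with four cases and three tables of joint transition probabilities. It then compares each internal label with a random walk, and treats the leaves in a separate stage.

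We keep two ideas from that proof: a label should be coupled when all larger labels already agree, and a label that is free to move left does so at least as readily as it moves right. The case-by-case construction is replaced by the identity in Lemma \ref{lem:commute}, which needs no laziness and treats leaves and internal nodes alike. For the lower bound we follow a single label, so neither covariances nor spectral theory are needed.

\paragraph{Markov chains on cladograms.} For unranked trees, the encoding by matchings is due to Diaconis and Holmes \cite{DH}. Aldous \cite{aldous2000} studied the chain that removes and reattaches a leaf. Schweinsberg \cite{schweinsberg} showed that its relaxation time is of order $n^2$, and F\'eray and Teyssier \cite{FT} recently obtained the same order for its mixing time.

\paragraph{Markov chains on related spaces.} Our tools come from card shuffling. Aldous \cite{aldous1983} bounded the mixing time of the adjacent transposition shuffle by following individual cards. Wilson \cite{wilson} showed that its order is $n^3\log n$, and the use of a concave weight to obtain exponential contraction follows his work. The step that adds up the errors of the labels, in place of their coupling times, is adapted from the analysis of the Thorp shuffle by Morris, Rogaway and Stegers \cite{MRS}; see also the hybrid argument of Hoang and Rogaway \cite{HR}. We prove everything that we use.

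\section{Preliminaries}\label{sec:prelim}

For probability distributions on a finite set,
\[
\|\mu-\nu\|_{TV}=\max_A\,\bigl(\mu(A)-\nu(A)\bigr),
\]
and the maximum is attained at $A=\{z:\mu(z)>\nu(z)\}$. Passing to the images of $\mu$ and $\nu$ under a map restricts the choice of $A$, so it cannot increase the distance. We also need the following form of the coupling inequality.

\begin{lemma}\label{lem:tv}
Suppose that $\mu(z)$ and $\nu(z)$ depend on $z$ only through the value $h(z)$ of some function $h$. If $X$ has law $\mu$ and $Y$ has law $\nu$, then
\[
\|\mu-\nu\|_{TV}\le\P\bigl(h(X)\ne h(Y)\bigr).
\]
\end{lemma}

\begin{proof}
With $A=\{z:\mu(z)>\nu(z)\}$, the distance is at most $\P(X\in A,\,Y\notin A)$. Membership in $A$ is determined by $h$, so this event implies $h(X)\ne h(Y)$.
\end{proof}

\section{The adjacent-swap chain on ranked tree shapes}\label{sec:chain}

Let $P$ be the transition matrix on $\T_n^L$. A permitted exchange of two labels is undone by exchanging them again, and both transitions have probability $1/(4(n-2))$. So $P$ is symmetric and $\pi^L$ is stationary. The main observation is that moves commute with truncation.

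\begin{lemma}\label{lem:commute}
For every $x\in\T_n^L$, every integer $a$ and every move $m$,
\[
F_m(x)\vee a=F_m(x\vee a).
\]
\end{lemma}

\begin{proof}
Suppose that $m=(k,i,j)$ selects $u$ and $v$ in $x$, so that $u,v\le k$. Truncation preserves the order within each pair, so $m$ selects $\max\{a,u\}$ and $\max\{a,v\}$ in $x\vee a$. If $a<k$, then $\max\{a,v\}=k$ exactly when $v=k$, and the exchange is made in both sequences or in neither. If $a\ge k$, both selected entries are truncated to $a$, and both sides equal $x\vee a$.
\end{proof}

Consequently, for the chain $(X_t)$ on $\T_n^L$,
\begin{equation}\label{eq:determined}
X_t\vee a\ \text{ is determined by }X_0\vee a\text{ and the first $t$ moves.}
\end{equation}
Taking $a=0$ in the lemma shows that $(X_t\vee0)$ is the adjacent-swap chain on $\T_n$. Hence $\pi$ is stationary for that chain, and $t_n\le t_n^L$.

Next we describe the motion of one label.

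\begin{lemma}\label{lem:label}
Let $a$ be the $j$-th entry of pair $k$ in $x\in\T_n^L$. Every move changes the position of $a$ by at most one, and at most two moves increase it. If $k$ exceeds the least position $\max\{a,0\}+1$ allowed by \eqref{eq:constraint}, then exactly two moves decrease it, namely $(k-1,1,j)$ and $(k-1,2,j)$.
\end{lemma}

\begin{proof}
Only the moves $(k,j,\cdot)$ and $(k-1,\cdot,j)$ can select $a$. The former propose to move it right, and the latter left. The latter exist if $k\ge2$, and are carried out unless $a=k-1$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We follow the internal label $1$, whose position can be read from the unlabeled shape. Start the chain at a tree with $1\in\mathbf p_2$ and put $Z_t=I_{X_t}(1)-2$, so that $Z_t\ge 0$ and $Z_0=0$. If $Z_t=z>0$, then by Lemma \ref{lem:label} the changes in $Z_t^2$ caused by the $4(n-2)$ moves sum to at most $2(2z+1)-2(2z-1)=4$. If $Z_t=0$, they sum to at most $2$. Therefore
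\begin{equation}\label{eq:second}
\E[Z_t^2]\le\frac{t}{n-2}.
\end{equation}

Let $n\ge10$ and $r=\lfloor(n-2)/4\rfloor$. Whatever $\mathbf p_1,\dots,\mathbf p_{k-1}$ are, exactly $n-k+1$ labels smaller than $k$ remain unused. So a uniform tree is obtained by choosing each $\mathbf p_k$ in turn as a uniform pair of these labels. Label $1$ avoids $\mathbf p_2,\dots,\mathbf p_{r+1}$ with probability
\[
\pi^L\{x:I_x(1)-2\ge r\}=\prod_{k=2}^{r+1}\frac{n-k-1}{n-k+1}
=\Bigl(1-\frac r{n-1}\Bigr)\Bigl(1-\frac r{n-2}\Bigr)\ge\frac9{16}.
\]
For $t\le(n-2)r^2/4$, on the other hand, \eqref{eq:second} and Markov's inequality give $\P(Z_t\ge r)\le1/4$. At these times the unlabeled chain is at distance at least $5/16$ from $\pi$. Since $n-2\ge4n/5$ and $r\ge(n-5)/4\ge n/8$, we get
\[
t_n\ge\frac{(n-2)r^2}4\ge\frac{n^3}{320}.
\]
For $n<10$ we have $t_n\ge1\ge n^3/1000$. This proves the lower bound in Theorem \ref{thm:main}.

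\section{Upper bound}\label{sec:upper}

We couple two copies $(X_t)$ and $(Y_t)$ of the chain on $\T_n^L$ by applying \textit{the same move} to both at every step. By \eqref{eq:determined}, once the copies agree on all labels above some level, they do so forever.

\subsection{Coupling time of one label}

\begin{lemma}\label{lem:couple}
If $a\in S$ and $X_0\vee a=Y_0\vee a$, then
\[
\P\bigl(X_t\vee(a-1)\ne Y_t\vee(a-1)\bigr)\le\frac{n^2}{4(n-1)}\,e^{-t/n^3}.
\]
\end{lemma}

\begin{proof}
The labels greater than $a$ agree at all times, so the event in question is that $I_{X_t}(a)\ne I_{Y_t}(a)$. The function $g(k)=k(2n-k)$ is concave and increases from $0$ to $n^2$ on $[0,n]$. Define
\[
D_t=\begin{cases}
g\bigl(\max\{I_{X_t}(a),I_{Y_t}(a)\}\bigr)&\text{if }I_{X_t}(a)\ne I_{Y_t}(a),\\
0&\text{otherwise.}
\end{cases}
\]
If $D_t=0$, then $D_{t+1}=0$, by \eqref{eq:determined} at level $a-1$. Otherwise we may suppose that $I_{X_t}(a)<I_{Y_t}(a)=k$, where $2\le k\le n-1$. Apply Lemma \ref{lem:label} to $Y_t$.

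A move can increase $D_t$ only by taking $a$ to the right in $Y_t$. There are at most two such moves, and each adds $g(k+1)-g(k)$.

Since $k$ is not the least allowed position of $a$, two moves $(k-1,1,j)$ and $(k-1,2,j)$ take $a$ to the left in $Y_t$. Together they subtract at least $2(g(k)-g(k-1))$:
\begin{itemize}
\item If $I_{X_t}(a)<k-1$, neither affects $a$ in $X_t$, and each subtracts $g(k)-g(k-1)$.
\item If $I_{X_t}(a)=k-1$, one of them selects the entry paired with $a$ in $X_t$. After this move $a$ lies in pair $k-1$ in both copies. The move therefore subtracts $g(k)$, and $g(k)\ge k(g(k)-g(k-1))$ by concavity.
\end{itemize}

The changes caused by all $4(n-2)$ moves thus sum to at most
\[
2\bigl(g(k+1)-2g(k)+g(k-1)\bigr)=-4,
\]
and their average is at most $-1/(n-2)\le-D_t/n^3$. It follows that $\E[D_{t+1}]\le(1-n^{-3})\E[D_t]$, and so $\E[D_t]\le n^2e^{-t/n^3}$. Every nonzero value of $D_t$ is at least $g(2)=4(n-1)$, and Markov's inequality finishes the proof.
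\end{proof}

\subsection{Summing over the labels}

Fix a starting tree $x\in\T_n^L$ and a time $t$. We pass from $x$ to a uniform starting tree by forgetting one label at a time. For $-n\le a\le n-2$, let
\[
\Omega_a=\{y\in\T_n^L:y\vee a=x\vee a\},
\]
and let $\nu_a$ be the law at time $t$ of the chain started uniformly in $\Omega_a$. These sets increase from $\Omega_{-n}=\{x\}$ to $\Omega_{n-2}=\T_n^L$, so $\nu_{-n}=P^t(x,\cdot)$ and $\nu_{n-2}=\pi^L$. By the symmetry of $P$,
\[
\nu_a(z)=\frac1{|\Omega_a|}\sum_{y\in\Omega_a}P^t(z,y)
=\frac{\P(X_t\vee a=x\vee a\mid X_0=z)}{|\Omega_a|},
\]
which by \eqref{eq:determined} depends on $z$ only through $z\vee a$.

For $a\in S$, both $\nu_{a-1}(z)$ and $\nu_a(z)$ are therefore functions of $z\vee(a-1)$. Start the coupling with $X_0$ uniform in $\Omega_{a-1}$ and $Y_0$ uniform in $\Omega_a$. Then $X_0\vee a=Y_0\vee a$, and Lemmas \ref{lem:tv} and \ref{lem:couple} give
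\[
\|\nu_{a-1}-\nu_a\|_{TV}\le\frac{n^2}{4(n-1)}\,e^{-t/n^3}.
\]
Summing over the $2(n-1)$ labels, we obtain
\begin{equation}\label{eq:final}
\|P^t(x,\cdot)-\pi^L\|_{TV}\le\frac{n^2}2\,e^{-t/n^3}.
\end{equation}
At $t=\lfloor3n^3\log n\rfloor$, the right side is at most $e^{1/27}/(2n)<1/4$. This completes the proof of Theorem \ref{thm:main}. Note that \eqref{eq:final} also shows that both chains are irreducible and aperiodic, so their stationary distributions are unique.

\section{Discussion}\label{sec:discussion}

Each label takes at most of order $n^3$ steps, on average, to couple once the larger labels agree. Waiting for the labels one after another leads to the bound $n^4$ of \cite{SP}. In the interpolation above, every label is compared in a coupling where the larger labels agree from the start, and the number of labels costs only a logarithm.

The proof applies equally to the lazy chain used for the coupling in \cite{SP}. One adds $4(n-2)$ moves that do nothing, which preserves symmetry and Lemma \ref{lem:commute} and halves the two drift bounds.

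Simper and Palacios conjectured that $t_n$ has order $n^3\log n$. Theorem \ref{thm:main} proves the upper half of this conjecture, for labeled as well as unlabeled trees. We have not proved a matching lower bound, and we do not address whether the chains have a cutoff.

\end{document}
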